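# Optimal fleet patterns for city logistics under access restrictions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the continuous approximation model of Franceschetti et al. (2017a), in which a strip of a city is divided into sectors, each served by one vehicle subject to a capacity and an access time limit. As in that model, larger vehicles are at least as costly per unit of distance and have time limits at least as strict. We determine how often the vehicle type must switch along the strip. With two types, some optimal partition has at most five switches, and five is best possible. This yields an exact algorithm using $O(M^3)$ arithmetic operations, where $M$ bounds the number of vehicles in the strip. With any fixed number of types, some optimal partition has $O(\log m)$ switches, where $m$ is its number of sectors, and it can be computed in $M^{O(\log M)}$ operations. No constant bound exists for three types: there are instances in which every optimal partition has $\Omega(\log\log m)$ switches.

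*Keywords:* Fleet composition; Access restrictions; Area partitioning; Continuous approximation

## 1. Introduction

Many cities limit the time that freight vehicles may spend in their center, and the limit often depends on the vehicle. A carrier must then decide both which vehicles to operate and where to send them. Large vehicles consolidate the long trips to remote customers, but these trips also consume most of their permitted time. It is therefore not clear that an efficient plan can consist of a few zones, each reserved for one vehicle type.

Continuous approximations of route length, such as that of Daganzo (1984), make these strategic questions tractable; see Franceschetti et al. (2017b) for a survey. Jabali et al. (2012) apply them to fleet composition in a circular region. The work closest to ours is that of Franceschetti et al. (2017a), henceforth FHLVF, who divide a rectangular area into strips and each strip into sectors. Their main structural result, Proposition 3.2, shows that at most one sector of a strip needs to be shorter than its maximum, and gives necessary conditions for such a sector to occur. For two vehicle types *without* access restrictions, their Lemma 3.3 shows that two switches of type suffice. With restrictions, they give an example with four switches and no upper bound. They solve the two-type problem by a dynamic program, without a bound on its running time, and the general problem by integer programming. We are not aware of a later improvement of these results.

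In this paper we describe the order of the vehicles when access restrictions are present. We retain the assumptions of FHLVF, including their ordering of the vehicle types, and make four contributions.

First, we strengthen their Proposition 3.2 and extend it from the short sector to all sectors. Second, for two types we show that an optimal partition can be chosen from an explicit family of patterns with at most five switches, and that five can be necessary. The resulting exact algorithm is cubic in the bound on the number of vehicles. Third, for $K$ types we show that some optimal partition, with $m$ sectors, has at most $19K^5\log_2 m$ switches. Finally, we show that three types can force arbitrarily many switches.

Our proofs draw on several earlier ideas. The interchange of adjacent sectors is the ratio rule of Smith (1956). The two-type pattern is related to the Λ-shaped schedules of Mosheiov (1996), and its proof uses two opposite interchanges, a device familiar from the study of binary words (Fossé and Richomme, 2004). The logarithmic bound adapts the pigeonhole argument of Eisenbrand and Shmonin (2006) to a nonlinear setting. The three-type instances encode words constructed by Lejeune et al. (2020).

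Section 2 presents the model, Section 3 the analytical results, and Section 4 our conclusions. The proofs are collected in Appendix B.

## 2. Model

We first recall the problem for a single strip and then specify how ties between optimal solutions are broken. Appendix A lists the notation.

### 2.1. Problem setting

A strip has length $L$, width $W$ and customer density $\delta$, and its bottom edge lies at distance $\varphi$ from the depot. Vehicles travel at speed $v$ and spend time $h\ge0$ at each customer. Type $k\in\{1,\dots,K\}$ has fixed cost $f_k$, variable cost $o_k$, capacity $Q_k$ and time limit $T_k$. In the model of FHLVF, a sector of length $y$ whose top edge is at height $l$ costs $f_k+o_k(2\varphi+2l+y\delta W^2/6)$. It must satisfy $\delta Wy\le Q_k$ and $(2l+y\delta W^2/6)/v+h\delta Wy\le T_k$.

We rescale the data by setting

$$a=\frac{\delta W^2}{12},\quad b=a+\frac{hv\delta W}{2},\quad q_k=\frac{Q_k}{\delta W},\quad R_k=\frac{vT_k}{2},\quad c_k=2o_k,\quad F_k=f_k+2\varphi o_k .$$

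The sector then costs

$$F_k+c_k(l+ay) \tag{1}$$

and is feasible if

$$y\le q_k,\qquad l+by\le R_k. \tag{2}$$

Throughout the paper, $b\ge a>0$, $F_k\ge0$, and the types are ordered as in FHLVF:

$$0<q_1\le\dots\le q_K,\qquad 0<c_1\le\dots\le c_K,\qquad R_1\ge\dots\ge R_K>0. \tag{3}$$

The value $R_k=\infty$ is allowed. All such parameter values arise from some instance of the original model.

### 2.2. Partitioning policy

A *partition* consists of $m$ sectors, numbered from the bottom, with types $t_i$ and lengths $y_i>0$ summing to $L$. Sector $i$ has top $l_i=y_1+\dots+y_i$, and we write $z_i=l_i+by_i$. The problem is to minimize the total cost (1) subject to (2) and to $m\le M$, where $M$ is a given bound. We assume that a feasible partition exists. A sufficiently large $M$ gives the problem with an unlimited fleet (Appendix B.1).

A sector is

- *full* if $y_i=q_{t_i}$;
- *timed* if $y_i<q_{t_i}$ and $z_i=R_{t_i}$;
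- *short* otherwise.

Unlike FHLVF, we apply the term short to the bottom sector as well. A *block* is a maximal run of sectors of one type, and a *switch* is a boundary between two blocks.

Among the optimal partitions, we successively minimize $m$, then $\sum_i i\,t_i$, and then $\sum_i l_i$. We call the result a *canonical* partition. One always exists (Appendix B.1).

## 3. Analytical results

### 3.1. Single strip, multiple vehicle types

We begin with the local properties on which the later results rest.

**Proposition 3.1.** *Every canonical partition has the following properties.*

*(i) If $i<j$ and $t_i<t_j$, then $z_i<z_j$, $y_j>q_{t_i}$, and sector $i$ is not timed.*

*(ii) At most one sector is short. If sector $j$ is short, then every sector $i<j$ is full, has type $t_i<t_j$, and satisfies*
$$a\,(c_{t_j}-c_{t_i})>\sum_{r=i}^{j-1}c_{t_r}. \tag{4}$$

*(iii) Every sector above a timed sector of type $k$ is either a timed sector of type $k$, or a full or timed sector of a smaller type.*

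*(iv) If $l_{i+1}+by_i\le R_{t_i}$, then $c_{t_i}/y_i\ge c_{t_{i+1}}/y_{i+1}$. The inequality is strict when $t_i<t_{i+1}$.*

Parts (i) and (ii) contain the conclusions of Proposition 3.2 of FHLVF. Their cost condition is (4) with only the first term of the sum, and their length condition is (i) for a short sector $j$. The additional terms limit how far from the depot the short sector can be. In their Example 3.1, inequality (4) allows at most two sectors below it, which is the number in the reported optimum.

The proposition also extends their Lemma 3.3 to any number of types.

**Lemma 3.1.** *If $R_k=\infty$ for all $k$, a canonical partition has at most $K$ switches.*

### 3.2. Single strip, two vehicle types

We now allow arbitrary time limits satisfying (3). The symbol $k^*$ denotes a possibly empty run of sectors of type $k$.

**Proposition 3.2.** *Let $K=2$. In a canonical partition, the sequence $t_2,\dots,t_m$ has one of the forms*
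$$1^*\,2^*\,1^*\qquad\text{or}\qquad 1^*\,2^*\,1\,2^*\,1^* .$$
*In particular, the partition has at most five switches.*

Thus, apart from the bottom sector, the large vehicles serve one zone that is interrupted by at most one small vehicle. Example 3.3 of FHLVF, whose sequence is $1^7\,2\,1\,2\,1^4$, has such an interruption.

To see why there cannot be two, move the upper small vehicle outward and the lower one inward, each past one large vehicle. Time-limited sectors become shorter with distance, so the inward move is longer than the outward move and the total cost falls.

The bound cannot be reduced, even when both types have the same time limit.

**Proposition 3.3.** *Let $K=2$, $M\ge7$, $a=b$, $L=26+23.5/b$, $R_1=R_2=5b+29$, and*
$$(F_1,c_1,q_1)=(4b+2,\,4,\,4),\qquad (F_2,c_2,q_2)=(0,\,5,\,6).$$
*For all sufficiently large $b$, every optimal partition has exactly five switches. Its blocks have types $2,1,2,1,2,1$.*

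We next turn to computation. The recursion of FHLVF branches on the type of the top sector, and its states need not merge. Put $\rho=1+1/b$, and suppose that during the first $n$ steps type 1 is limited by capacity and type 2 by time. The state $l$ reached after these steps satisfies

$$R_2-l=(R_2-L)\rho^N+q_1\sum_i\rho^{k_i},$$

where $N$ counts the type 2 steps and $k_i$ counts those that follow the $i$th type 1 step. Different sequences give different polynomials in $\rho$, so there are generically $2^n$ distinct states. Proposition 3.2 avoids this growth.

**Proposition 3.4.** *For $K=2$, an optimal partition can be computed with $O(M^3)$ arithmetic operations, comparisons and roundings.*

### 3.3. Single strip, three or more vehicle types

With more types, the small vehicles lying between two time-limited sectors can form groups of different compositions. Moving one group outward and another inward then need not help. We show that an improving move nevertheless exists once there are sufficiently many groups.

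**Proposition 3.5.** *For any $K$, a canonical partition with $m$ sectors has at most $19K^5\log_2 m$ switches. For fixed $K$, an optimal partition can be computed in $M^{O(\log M)}$ operations.*

The bound depends on none of the costs, capacities, time limits or dimensions. Its constant is crude, so it describes the growth for large fleets. The next result shows that some dependence on $m$ is unavoidable.

**Proposition 3.6.** *For every $n\ge3$ there are an integer $m\le 2^{8^n}$ and an instance with three vehicle types and a common time limit such that, for any $M\ge m$, every optimal partition has $m$ sectors and $n-1$ switches.*

These partitions have at least $\log_8\log_2 m-1$ switches. The same holds for any $K>3$, by adding copies of type 3 with prohibitive fixed costs. Hence, under access restrictions, a bound depending only on $K$ exists if and only if $K\le2$.

### 3.4. Multiple strips

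FHLVF divide the service area into $s\le\bar s$ strips of equal width. For a given $s$, each strip is an independent instance of the problem of Section 2, so the preceding results apply strip by strip. With two types and at most $M$ vehicles per strip, comparing all values of $s$ solves the area partitioning problem in $O(\bar s^{\,2}M^3)$ operations.

## 4. Conclusions

We have studied the order of vehicle types in the strip model of FHLVF. With two types, access restrictions raise the worst-case number of necessary switches from two to exactly five, and the problem can be solved in time polynomial in the bound on the fleet size. With any fixed number of types greater than two, the worst-case number lies between the orders $\log\log m$ and $\log m$. We have not closed this gap, and we do not know whether the three-type problem admits an exact algorithm polynomial in $M$. Our upper bounds use the ordering (3); fleets that violate it remain to be analyzed.

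## Appendix A. Notation

| Symbol | Definition |
|---|---|
| $K$, $M$, $m$ | number of types, bound on the number of sectors, number of sectors |
| $F_k$, $c_k$ | rescaled fixed and variable costs of type $k$ |
| $q_k$, $R_k$ | capacity and time limit of type $k$, expressed as lengths |
| $a$, $b$ | coefficients of the sector length in the cost and in the duration |
| $t_i$, $y_i$, $l_i$ | type, length and top of sector $i$ |
| $z_i$ | rescaled route duration $l_i+by_i$ |
| $\rho$ | $1+1/b$ |

## Appendix B. Proofs

We often use the fact that lowering a sector without changing its length preserves (2) and reduces its cost. The exchanges in B.2–B.7 keep the number of vehicles of each type, so they respect the bound $M$.

### B.1. Existence of canonical partitions

There are finitely many type sequences with $m\le M$. For each of them, the feasible length vectors form a compact set if zero lengths are allowed. A sector of zero length can be deleted without raising the cost. Hence an optimum exists. For the least optimal $m$, no optimal vector has a zero entry, and the remaining two minimizations are over compact sets.

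Now suppose that the fleet is unlimited, and let $l^\circ=\min_k\min\{q_k,R_k/(1+b)\}$. If $l_2\le l^\circ$, merge the two lowest sectors and assign the smaller of their types, say $k$. This is feasible and saves at least $c_kl_1$. We may therefore assume that every sector but the first costs at least $c_1l^\circ$. If $U$ is the cost of any feasible partition, a bound $M\ge1+U/(c_1l^\circ)$ thus loses nothing. □

### B.2. Proof of Proposition 3.1

**Part (i).** Let $\theta=1-a/b\in[0,1)$, so that $l+ay=\theta l+(1-\theta)z$. Exchanging the types of sectors $i$ and $j$ strictly reduces $\sum_r r\,t_r$. In a canonical partition, any feasible modification that makes this exchange must therefore increase the cost.

Suppose that $z_i\ge z_j$, and put $\epsilon=(z_i-z_j)/b$. Exchange the two types, lengthen sector $j$ by $\epsilon$, shorten sector $i$ by $\epsilon$, and lower the sectors between them by $\epsilon$.

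The new upper sector has duration $z_i\le R_{t_i}$ and length $(z_i-l_j)/b<y_i\le q_{t_i}$. The new lower sector has top $l_i-\epsilon$ and duration $z_j-\epsilon\le R_{t_j}$. Its length is $(z_j-l_i)/b>0$, which is at most $y_i\le q_{t_j}$. The new partition is thus feasible, and its cost changes by at most

$$-\theta(c_{t_j}-c_{t_i})(l_j-l_i)-c_{t_j}\epsilon\le0,$$

a contradiction. Hence $z_i<z_j\le R_{t_j}\le R_{t_i}$, and sector $i$ is not timed.

If $y_j\le q_{t_i}$, exchanging the types alone is feasible. It changes the cost by

$$-(c_{t_j}-c_{t_i})\big[\theta(l_j-l_i)+(1-\theta)(z_j-z_i)\big]\le0,$$

which is again a contradiction.

**Part (ii).** Let $j$ be short and $i<j$. For small $\epsilon>0$ it is feasible to lengthen $j$ and shorten $i$ by $\epsilon$. This reduces $\sum_r l_r$ and changes the cost by

$$\epsilon\Big[a(c_{t_j}-c_{t_i})-\sum_{r=i}^{j-1}c_{t_r}\Big].$$

The bracket must be positive, which proves (4) and $t_i<t_j$. By (i), all sectors below $j$ then have slack in their time limits. If sector $i$ were not full, a small negative $\epsilon$ would be feasible and would reduce the cost. Thus all sectors below a short sector are full, and there cannot be two short sectors.

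**Part (iii).** Let sector $i$ be timed of type $k$, and let $j>i$. Then $t_j\le k$ by (i), and $j$ is not short by (ii). If $t_j=k$, then $y_j\le(R_k-l_j)/b<y_i<q_k$, so $j$ is timed.

**Part (iv).** Under the hypothesis, sectors $i$ and $i+1$ can be interchanged, each keeping its type and length. The cost changes by $c_{t_i}y_{i+1}-c_{t_{i+1}}y_i$. This must be nonnegative, and it must be positive if $t_i<t_{i+1}$. □

### B.3. Proof of Lemma 3.1

No sector is timed, and Proposition 3.1(iv) applies to every adjacent pair. The ratios $c_{t_i}/y_i$ are therefore nonincreasing, and the types are nonincreasing where the ratios are equal. Consequently all full sectors of a given type lie in one block. There is at most one further block, consisting of the short sector. □

### B.4. Proof of Proposition 3.2

Write $q=q_1$. Call a type 1 sector *interior* if there is a type 2 sector above it and a type 2 sector of index at least 2 below it. It suffices to show that at most one sector is interior.

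Suppose otherwise. Let $i+1$ be the lowest interior sector and $j-1$ the highest. Then $i\ge2$, $i+1<j-1$, and sectors $i$ and $j$ have type 2. By Proposition 3.1(i) and (ii), both interior sectors are full and $y_j>q$. Thus

$$l_j+bq<z_j\le R_2\le R_1. \tag{B.1}$$

Proposition 3.1(iv), applied to $j-1$ and $j$, gives $c_1/q>c_2/y_j$.

*Case 1: $y_i\le y_j$.* We have $l_{i+1}+by_i<z_j\le R_2$, so part (iv) gives $c_2/y_i\ge c_1/q$. It follows that $y_i<y_j\le q_2$ and $z_i<z_j\le R_2$. Hence sector $i$ is short.

By parts (ii) and (i), sector $i-1$ is a full sector of type 1 and $y_i>q$. Therefore $l_i+bq<z_i\le R_1$. Part (iv), applied to $i-1$ and $i$, gives $c_1/q>c_2/y_i$, a contradiction.

*Case 2: $y_i>y_j$.* Put $\epsilon=\min\{q/b,\ y_i-y_j\}$. Replace sectors $i,\dots,j$ by the following, listed from the bottom:

1. a full sector of type 1;
2. a type 2 sector of length $y_i-\epsilon$, with top $l_i+q-\epsilon$;
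3. the former sectors $i+2,\dots,j-2$, lowered by $\epsilon$;
4. a type 2 sector of length $y_j+\epsilon$, with top $l_j-q$;
5. a full sector of type 1, with top $l_j$.

The two type 1 sectors are feasible by (B.1). Both type 2 lengths lie in $[y_j,y_i]$, so they respect the capacity. The upper type 2 sector has duration $z_j-q+b\epsilon\le z_j$. The lower one has duration $z_i-\epsilon$ if $\epsilon=q/b$. Otherwise it has length $y_j$ and its top is below $l_j$, so its duration is less than $z_j$. The new partition is therefore feasible.

One type 1 sector has been lowered by $y_i$ and the other raised by $y_j$. The cost changes by at most

$$c_1(y_j-y_i)+c_2\big[(q-\epsilon-a\epsilon)+(-q+a\epsilon)\big]=-c_1(y_i-y_j)-c_2\epsilon<0,$$

a contradiction.

Hence sectors $2,\dots,m$ have at most four switches, and sector 1 adds at most one. □

### B.5. Proof of Proposition 3.3

All constants implicit in the $O(\cdot)$ terms are absolute. Let $\mu=l-y/2$ be the midpoint of a sector. Subtract $y(5b+5/2+\mu)$ from the cost of each sector. The subtracted amounts sum to $L(5b+5/2)+L^2/2$ in every partition. The remaining *reduced cost* of a sector is

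$$(4-y)\big(b+\tfrac12+\mu\big)\ \text{ for type 1},\qquad (5-y)\,\mu\ \text{ for type 2}. \tag{B.2}$$

The time limit for type 2 reads $y\le5+(29-l)/b$.

*A feasible partition.* Starting from the top, use sectors of maximum length with types $1,2,1,2,1,1$. The two type 2 lengths are $5+7/b+O(b^{-2})$ and $5+16/b+O(b^{-2})$. A length of $1/(2b)+O(b^{-2})$ remains, which we assign to type 2. The total reduced cost, multiplied by $b$, is

$$-7(19.5)-16(10.5)+1.25+O(1/b)=58.75-362+O(1/b)<0. \tag{B.3}$$

*The optimal fleet.* Only type 2 sectors longer than 5 have negative reduced cost. There are at most five of them, and each contributes $O(1/b)$ in absolute value. By (B.3), every sector of an optimal partition therefore has reduced cost $O(1/b)$. By (B.2), each sector is of one of three kinds:

- type 1, with length $4+O(b^{-2})$;
- type 2, with length $5+O(1/b)$;
- type 2, with length less than 1 and top $l\le2\mu=O(1/b)$.

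Sectors of the last kind lie below all the others. Denote their total length by $\xi/b$, where $0\le\xi=O(1)$. The only solution of $4n_1+5n_2=26$ in nonnegative integers is $(4,2)$. Hence there are four sectors of the first kind and two of the second.

*The optimal order.* Let the upper and lower sectors of the second kind have lengths $5+d/b$ and $5+d'/b$. Their tops are $x+O(1/b)$ and $x'+O(1/b)$, where

$$x\in\{10,14,18,22,26\},\qquad x'\in\{5,9,13,17,21\},\qquad x\ge x'+5 .$$

Up to errors of $O(1/b)$, feasibility gives

$$d\le29-x,\qquad d'\le29-x',\qquad d+d'+\xi=23.5. \tag{B.4}$$

If $\xi>0$, the highest sector of the third kind has midpoint at least $\xi/(2b)$. The total reduced cost, multiplied by $b$, is therefore at least

$$-d(x-2.5)-d'(x'-2.5)+2.5\xi-O(1/b)=58.75-(dx+d'x')-O(1/b).$$

Comparison with (B.3) gives $dx+d'x'\ge362-O(1/b)$. On the other hand, write $dx+d'x'=d(x-x')+(d+d')x'$. By (B.4), this is at most

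$$x(29-x)+x'\min\{x-5.5,\ 29-x'\}+O(1/b).$$

For $x=10,14,18,22,26$, the maxima of the main term over the admissible $x'$ are $212.5$, $286.5$, $360.5$, $362$ and $286$, respectively. The value 362 occurs only at $(x,x')=(22,13)$.

For large $b$, the six long sectors thus have types $1,1,2,1,2,1$ from the bottom. Moreover, (B.4) gives $\xi\ge23.5-7-16-O(1/b)>0$. There is therefore a nonempty block of type 2 below them. □

### B.6. Proof of Proposition 3.4

Consider a canonical partition. Let $j$ be its short sector, or let $j=1$ if there is none. Every sector above $j$ has the maximum length $\min\{q_{t_i},(R_{t_i}-l_i)/b\}$. If $j>1$, then sector $j$ has type 2 and all sectors below it are full of type 1. If $j=1$, any type 1 sector above $j$ that lies below a type 2 sector is full, by Proposition 3.1(i).

By Proposition 3.2, the partition therefore splits into two parts.

- The *upper part* is possibly empty. Its sectors have maximum length and follow the pattern $2^*1^*$ or $2^*1\,2^*1^*$.
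- The *lower part* consists of $p\ge0$ full sectors of type 1 and one additional sector. The additional sector lies either below or above all of them.

There are $O(M^3)$ candidate upper parts. We generate them from the top, obtaining the cost and bottom height $l$ of each from a shorter candidate in constant time. We discard those with a nonpositive length or with $l\le0$.

For each remaining candidate, try both types and both locations for the additional sector, whose length is $l-pq_1$. Check $p=0$ directly. For $p\ge1$, the following conditions are linear in $p$: positivity of the length and constraints (2) for the additional sector, the time limit of the highest full sector, and the bound $M$. They define an interval of integers.

On this interval the cost is a polynomial in $p$ of degree at most two. Its minimum is attained at an endpoint or at an integer adjacent to the stationary point, and is found in constant time. Every partition examined is feasible, and the best of them costs no more than the canonical one. □

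### B.7. Proof of Proposition 3.5

We may assume that $m\ge2$. The proof first reduces the problem to counting runs of full sectors between timed sectors, and then bounds their number by two exchange arguments.

**Step 1: stages and gaps.** Assign sector $i$ to *stage* $k$ if $k=\max\{t_i,\dots,t_m\}$. Each nonempty stage is an interval whose highest sector has type $k$. Fix one such stage, and let $l^{\rm top}$ be its top.

If the stage contains a sector of type $t<k$, Proposition 3.1(i) shows that this sector is not timed. It also shows that the highest sector of the stage is longer than $q_t$. Hence

$$l^{\rm top}+bq_t<R_k\le R_t. \tag{B.5}$$

A full sector of type $t$ is therefore feasible anywhere in the stage.

List the types by nonincreasing $c_t/q_t$, breaking ties by decreasing index. By Proposition 3.1(iv), two adjacent full sectors of different types in the stage follow this order from the bottom, with at most one exception. Indeed, the hypothesis of (iv) follows from (B.5) if the lower sector has type less than $k$. It also holds if the lower sector has type $k$ and there is another full sector of type $k$ above it.

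Consider the sectors below the lowest timed sector of the stage, or the whole stage if it has none. They consist of at most two runs of full sectors and at most one short sector. Each run has at most $2k$ blocks, so these sectors form at most $4k+1$ blocks.

Call the rest of the stage its *timed part*. By Proposition 3.1(iii), it begins and ends with timed sectors of type $k$. It contains only such sectors and full sectors of smaller types. A *gap* is a maximal run of full sectors in the timed part. Each gap has at most $k-1$ blocks. If there are $G$ gaps, the stage has at most $4k+2+kG$ blocks.

We will prove that

$$G\le1+19(k-1)k^2\log_2m. \tag{B.6}$$

The stage then has at most $5k+2+19(k-1)k^3\log_2m\le19k^4\log_2m$ blocks, and summing over $k$ gives the stated bound. In proving (B.6) we may assume that $G>0$, so that $k\ge2$ and $m\ge3$.

**Step 2: shifts.** A *window* is an interval of the timed part that begins and ends with timed sectors. Consider a window with $N$ timed sectors. Define the *depth* of height $l$ as $R_k-l$, and let $u_0>0$ be the depth of the top of the window. A timed sector with top at depth $u$ has length $u/b$, so its bottom is at depth $\rho u$.

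For a full sector $s$ in the window, let $q(s)$ and $c(s)$ be its length and variable cost. Its *position* $p(s)$ is the number of timed sectors of the window above it. All sectors of a gap have the same position. The depth $u(s)$ of the top of $s$ and the depth $u_*$ of the bottom of the window are

$$u(s)=u_0\rho^{p(s)}+\sum_{s'\text{ above }s}q(s')\rho^{p(s)-p(s')},\qquad u_*=u_0\rho^N+\sum_{s'}q(s')\rho^{N-p(s')}, \tag{B.7}$$

where the sums run over full sectors of the window. Put $\Phi=\sum_sc(s)u(s)$.

A *shift* changes the position of each gap by $-1$, $0$ or $1$. It must keep all positions in $\{0,\dots,N-1\}$ and preserve the order of the full sectors. Let $u_*'$ and $\Phi'$ be the values computed from (B.7) after a shift.

*Claim.* No shift satisfies both $u_*'\ge u_*$ and $\Phi'>\Phi$.

Suppose that one does. Rebuild the window from its top in the new order, giving length $u/b$ to each type $k$ sector with top at depth $u$. The lowest sector has type $k$ and occupies the depths $[u_*'/\rho,\,u_*']$. By (B.7), $u_*'<\rho u_*$, so we can cut this sector at depth $u_*$.

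After the cut, every type $k$ sector has length at most $u_*(1-1/\rho)$. This is the length of the former lowest sector, which is less than $q_k$. These sectors meet their time limit by construction, and the full sectors are feasible by (B.5).

Before the cut, a type $k$ sector of length $y$ costs $F_k+c_k(R_k-(b-a)y)$. The total length of these sectors has increased by $u_*'-u_*\ge0$. Since $b\ge a$, their total cost has not increased, and the cut can only reduce it. The cost of the full sectors has fallen by $\Phi'-\Phi>0$. This contradicts optimality and proves the claim.

**Step 3: distant gaps.** Take the whole timed part as the window, and set aside the gap at position $N-1$, if there is one. Suppose that two of the remaining gaps have the same largest type $t$ and positions $p<p'$. We show that

$$\rho^{p'-p}<m. \tag{B.8}$$

Assume that $\rho^{p'-p}\ge m$, and shift the two gaps to positions $p-1$ and $p'+1$. Let $A$ and $A'$ be their total lengths, and let $C$ and $C'$ be the sums of their variable costs. By (3), $A,A'\in[q_t,mq_t]$ and $C,C'\in[c_t,mc_t]$.

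Their combined contribution to $\sum q(s')\rho^{-p(s')}$ changes by

$$A\rho^{-p}(\rho-1)-A'\rho^{-p'}(1-1/\rho)>0.$$

By (B.7), $u_*$ increases, and no full sector outside the two gaps loses depth.

Let $u$ and $u'$ be the original depths of the tops of the two gaps. Then $u'\ge\rho^{p'-p}u\ge mu$. The new depths are $u/\rho$ and at least $\rho u'$. Therefore

$$\Phi'-\Phi\ge C'u'(\rho-1)-Cu(1-1/\rho)>0,$$

contrary to the claim. This proves (B.8).

**Step 4: nearby gaps.** Consider $G'$ consecutive gaps whose extreme positions $p\le p'$ satisfy $\rho^{p'-p}<m$. We show that

$$G'\le19k^2\log_2m. \tag{B.9}$$

Put $\eta=\ln\rho$. If $\eta>1$, then $G'\le p'-p+1\le1+\ln m$, and (B.9) holds. Assume that $\eta\le1$, and work in the smallest window containing these gaps. It has $N=p'-p+2\le m$ timed sectors, and $\rho^N<e^2m<8m$.

Number the gaps from the top, and let $J$ be the set of those whose number is even and less than $G'$. Then $|J|\ge(G'-2)/2$. Each gap of $J$ lies between two gaps outside $J$. Moving the gaps of $J$ independently by at most one position is therefore a shift.

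Add two markers of type 0 to the full sectors: a top marker at position 0 and a bottom marker at position $N$. This gives at most $m$ objects and fewer than $m^2/2$ pairs $\pi=(s',s)$ with $s'$ above $s$. Let $x_\pi=p(s)-p(s')\in[0,N]$.

Classify the pairs by the ordered pair of types $(t',t)$ of $s'$ and $s$. There are at most $k^2$ classes. Define

$$E_{t't}=\sum_{\pi\text{ in class }(t',t)}\rho^{x_\pi}.$$

With the convention $q_0=u_0$, formula (B.7) becomes

$$u_*=\sum_{t'}q_{t'}E_{t'0},\qquad \Phi=\sum_{t\ge1}\sum_{t'}c_tq_{t'}E_{t't}. \tag{B.10}$$

For $I\subseteq J$, let $\Delta_I(\pi)\in\{-1,0,1\}$ be the change in $x_\pi$ when the positions of the gaps in $I$ increase by one. For each class, record the two integers

$$\sum_\pi\Delta_I(\pi)\qquad\text{and}\qquad\Big\lfloor 3\sum_\pi\Delta_I(\pi)\,\frac{\rho^{x_\pi}-1}{\eta}\Big\rfloor .$$

The first takes at most $m^2$ values. Since $0\le(\rho^x-1)/\eta\le x\rho^x<8m^2$ for $0\le x\le N$, the second takes at most $24m^4$ values. There are thus at most $(24m^6)^{k^2}\le m^{9k^2}$ possible records over all classes.

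Suppose that $|J|>9k^2\log_2m$. Then two distinct subsets $I$ and $I'$ have the same record. Increase the positions of the gaps in $I\setminus I'$ by one, and decrease those in $I'\setminus I$ by one. Each $x_\pi$ changes by the integer $\Delta_\pi=\Delta_I(\pi)-\Delta_{I'}(\pi)$. For each class, the change in $E_{t't}$ equals

$$\eta\sum_\pi\Delta_\pi\;+\;\eta^2\sum_\pi\Delta_\pi\frac{\rho^{x_\pi}-1}{\eta}\;+\;\sum_\pi\rho^{x_\pi}\big(e^{\eta\Delta_\pi}-1-\eta\Delta_\pi\big).$$

Because the records agree, the first term is zero and the second exceeds $-\eta^2/3$. Every summand of the third term is nonnegative. A summand with $\Delta_\pi\ne0$ is at least $e^{-\eta}-1+\eta\ge\eta^2/3$.

Hence $E_{t't}$ strictly increases if some $\Delta_\pi$ in its class is nonzero, and it is unchanged otherwise. The pair formed by the top marker and any moved sector has $\Delta_\pi\neq0$. By (B.10), $u_*'\ge u_*$ and $\Phi'>\Phi$, contrary to the claim.

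It follows that $G'\le2|J|+2\le18k^2\log_2m+2$, which implies (B.9).

**Step 5: conclusion.** By (B.8), for each $t<k$ the gaps with largest type $t$, apart from the one set aside, lie in a single set of consecutive gaps to which (B.9) applies. This proves (B.6).

For the algorithm, observe that a canonical partition is determined by its type sequence and the index $j$ of its short sector, with $j=1$ if there is none. The sectors below $j$ are full, those above it have maximum length, and sector $j$ takes the remainder. A type sequence is specified by the type and size of each block. For fixed $K$ there are $O(\log M)$ blocks, and hence $M^{O(\log M)}$ candidates. Each can be tested and evaluated in $O(M)$ operations. □

### B.8. Proof of Proposition 3.6

For a word $w$ over $\{1,2,3\}$, let $N_{ij}(w)$ be the number of pairs consisting of a letter $i$ and a later letter $j$. We use the following published result.

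**Lemma B.1** (Lejeune et al., 2020, Definition 16 and Proposition 19). *Let $s_i=2\cdot8^{8^i}$, and let*
$$w=1\;2^{s_{n-1}}\,3^{s_{n-2}}\,1^{s_{n-3}}\cdots$$
*be the word with $n$ blocks whose letters cycle through $1,2,3$ and whose last block has size $s_1$. Suppose that $w'$ has the same number of each letter as $w$, and that $N_{ij}(w')\ge N_{ij}(w)$ for $ij=12,23,31$. Then $w'=w$.*

We construct an instance in which $w$, read from the bottom, is the only optimal type sequence. Let $n_t\ge1$ be the number of letters $t$ in $w$. Its length $m=n_1+n_2+n_3$ satisfies $m\le2s_{n-1}\le2^{8^n}$.

*The instance.* Put $B=m+1$, and define the *nominal lengths* and the strip length by

$$g_1=B^2,\qquad g_2=B^2+1,\qquad g_3=B^2+B,\qquad L=\sum_tn_tg_t .$$

For a rearrangement $w'$ of $w$, stack sectors of nominal length in the order $w'$. Let $S_t(w')$ be the sum of the tops of the type $t$ sectors. These sums are integers. Up to additive constants independent of $w'$,

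$$S_3=g_1N_{13}+g_2N_{23},\qquad S_1=g_2N_{21}+g_3N_{31}. \tag{B.11}$$

Moreover, $\sum_tg_tS_t=(L^2+\sum_tn_tg_t^2)/2$ is independent of $w'$.

Let $\gamma=1/(2mL)$, $\kappa=(S_3(w)+\frac12)/n_3$ and $\Lambda=2mLg_3$. Take $a=1$ and

$$\begin{gathered}(q_1,q_2,q_3)=(g_1,\,g_2,\,g_3+1),\qquad (c_1,c_2,c_3)=(g_1+\gamma,\,g_2,\,g_3-1),\\ F_t=\Lambda g_t,\qquad R_1=R_2=R_3=bg_3+\kappa .\end{gathered}$$

These parameters satisfy (3). We take $b$ sufficiently large; the constants in the $O(\cdot)$ terms may depend on $w$.

*The order $w$ is feasible.* Give types 1 and 2 their nominal lengths. Give a type 3 sector with nominal top $H$ the length $g_3+(S_3(w)/n_3-H)/b$. The lengths sum to $L$. Each type 3 sector has duration $R_3-1/(2n_3)+O(1/b)$, and the other constraints also hold for large $b$. The cost is less than $\Lambda L+\Lambda$, because the variable cost of each sector is at most $2Lc_3$.

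*The fleet is forced.* A feasible sector exceeds its nominal length by at most $\kappa/b$. A fleet with total nominal length at most $L-1$ has fewer than $L$ vehicles, so it cannot cover the strip when $b>L\kappa$. A fleet with total nominal length at least $L+1$ has fixed cost at least $\Lambda L+\Lambda$ and is not optimal.

An optimal fleet $(n_1',n_2',n_3')$ with $m'$ vehicles therefore satisfies

$$m'B^2+n_3'B+n_2'=L=mB^2+n_3B+n_2<B^3 .$$

Hence $m'<B$, and uniqueness of base $B$ expansions gives $n_t'=n_t$ for all $t$. It follows that all lengths and tops of an optimal partition are within $O(1/b)$ of their nominal values.

*The order is forced.* Let $w'$ be an optimal type sequence. Types 1 and 2 cannot exceed their nominal lengths, so the type 3 sectors cover at least $n_3g_3$. Summing their constraints $y\le g_3+(\kappa-l)/b$ shows that their tops sum to at most $n_3\kappa=S_3(w)+\frac12$. By integrality, for large $b$,

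$$S_3(w')\le S_3(w). \tag{B.12}$$

Up to a constant independent of the order, the cost is $\gamma S_1-S_3+O(1/b)$. There are finitely many orders, so for large $b$ optimality implies

$$\gamma S_1(w')-S_3(w')\le\gamma S_1(w)-S_3(w).$$

Since $0\le\gamma S_1\le\frac12$, equality must hold in (B.12), and then $S_1(w')\le S_1(w)$.

The integers $g_1$ and $g_2$ are coprime and exceed $m^2$, whereas each $N_{ij}$ lies in $[0,m^2]$. By (B.11), equality of the values of $S_3$ forces $w'$ and $w$ to have the same $N_{13}$ and $N_{23}$. They therefore have the same $N_{31}$. The inequality for $S_1$ now gives $N_{21}(w')\le N_{21}(w)$, or equivalently $N_{12}(w')\ge N_{12}(w)$. Lemma B.1 yields $w'=w$, which has $n-1$ switches. □
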